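\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\begin{document}

\title{A Short Proof of the Shape-Parameter Threshold Theorem for Sparse Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With an identity measurement matrix, a known noise precision, and a Gamma hyperprior of fixed positive shape and zero rate, sparse Bayesian learning (SBL) reduces to a scalar iteration for each precision. Luo \emph{et al.} showed that, from a small positive initial value, this iteration converges to a stable fixed point when the normalized measurement energy is above an explicit threshold, and diverges when it is below. Their proof relies on a derivative estimate involving radicals and a case analysis of roots. In this note, the whole theorem is deduced from one identity for the increment of the iteration. Below the threshold, the increments are bounded away from zero. Above it, each iterate is a weighted average of its predecessor and the fixed point. The same identity gives a geometric error bound and the exact range of admissible initial values.
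\end{abstract}

\section{Introduction}

Sparse Bayesian learning (SBL) \cite{tipping} estimates a sparse vector $\mathbf{x}$ from $\mathbf{y}=\mathbf{Ax}+\mathbf{w}$ by giving each entry a Gaussian prior whose precision is learned from the data. An entry is pruned when its precision tends to infinity. It is therefore useful to know which precisions stay finite, and how this depends on their hyperprior.

Without a hyperprior, Faul and Tipping \cite{faul} found the pruning condition by maximizing the marginal likelihood over one precision. Shutin \emph{et al.} \cite{shutin} studied the fixed points of the corresponding variational update, and Pedersen \emph{et al.} \cite{pedersen} studied fixed points under Gamma priors on the variances. For orthogonal measurement matrices and no hyperprior, Yee and Atchad\'e \cite[Prop.~6]{yee} proved convergence of the expectation maximization update by a monotone sequence argument, and convergence rates for denoising were examined in \cite{yu}.

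In their work on SBL with unitary approximate message passing, Luo \emph{et al.} \cite[Theorem~1]{luo} determined how a positive shape parameter of the Gamma hyperprior raises the pruning threshold when $\mathbf{A}=\mathbf{I}$. They solve the quadratic fixed-point equation, substitute a root into the derivative of the update map, and bound the resulting radical expression. To prove divergence, they show in separate cases that the roots are complex or negative. The closest later work known to us is that of M\"oderl \emph{et al.} \cite{moderl}, who treat a more general block-sparse recurrence and determine its limit from the fact that the update map is a strictly increasing rational function. To obtain the theorem of \cite{luo} by monotonicity, one shows that the map is increasing, locates its fixed points in each regime, and identifies the limit of a monotone sequence. The slope at the fixed point is then bounded in a further step.

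In this note, we prove the theorem of \cite{luo} in its original setting ($\mathbf{A}=\mathbf{I}$, known noise precision, fixed shape, zero rate) by estimating a single step of the iteration. The increment is a quadratic divided by a positive term. Completing the square displays the threshold and proves divergence with no discussion of roots. Factoring the same quadratic turns the update into a weighted average, so that convergence and stability both follow from one inequality: a positive root is smaller than the sum of two positive roots. The proof uses no formula for the derivative of the map, no monotonicity or convexity of the map, and no convergence theorem for fixed-point iterations. The quadratic, the threshold and the fixed points are those of \cite{luo}; our contribution is the shorter argument.

Section II recalls the iteration. Section III states the results and comments on them, and Section IV concludes. The proofs are in the appendices. Appendix B contains the entire proof of the main theorem and does not use the other two.

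All signals are real, $y_n$ is the $n$th entry of $\mathbf{y}$, and the superscript in $\gamma_n^t$ counts iterations. As in \cite{luo}, a fixed point $\gamma$ of a map $g$ is called stable, neutral or unstable when $|g'(\gamma)|$ is less than, equal to or greater than one, respectively.

\section{Background}

Let the noise $\mathbf{w}$ be white Gaussian with known precision $\beta>0$. The prior of $x_n$ is zero-mean Gaussian with precision $\gamma_n$, and $\gamma_n$ has an (improper) Gamma hyperprior with fixed shape $\epsilon\geq0$ and rate zero. For $\mathbf{A}=\mathbf{I}$ and a current value $\gamma_n^t$, the posterior of $x_n$ has mean $\beta y_n/(\beta+\gamma_n^t)$ and variance $1/(\beta+\gamma_n^t)$. SBL takes the next precision to be $1+2\epsilon$ divided by the posterior second moment \cite{tipping}, \cite{luo}, i.e.,
\begin{equation}
\gamma_n^{t+1}=g_\epsilon(\gamma_n^t),\qquad
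g_\epsilon(\gamma)=\frac{(1+2\epsilon)(\beta+\gamma)^2}{(\beta y_n)^2+\beta+\gamma}.
\label{iter}
\end{equation}
We always take $\gamma_n^0>0$, so all iterates are positive. In the variables
\begin{equation}
u=\beta y_n^2\geq0,\qquad z_t=\gamma_n^t/\beta,
\end{equation}
the iteration is $z_{t+1}=(1+2\epsilon)(1+z_t)^2/(1+u+z_t)$. Subtracting $z_t$ gives
\begin{equation}
z_{t+1}-z_t=\frac{P(z_t)}{1+u+z_t},
\label{step}
\end{equation}
where
\begin{equation}
P(z)=2\epsilon z^2-(u-1-4\epsilon)z+1+2\epsilon.
\label{P}
\end{equation}

\section{The Shape Parameter and the Pruning Threshold}

We first record the known result for $\epsilon=0$ \cite[Prop.~6]{yee}, \cite[Prop.~1]{luo}, which also follows quickly from \eqref{step}.

\medskip
\textbf{\textit{Proposition 1}}: Let $\epsilon=0$ and $\gamma_n^0>0$ in \eqref{iter}. If $u\leq1$, then $\gamma_n^t\to+\infty$. If $u>1$, then $\beta/(u-1)$ is a stable fixed point and is the limit of $\gamma_n^t$.
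\begin{proof}
Given in Appendix A.
\end{proof}

For $\epsilon>0$, define the threshold
\begin{equation}
\theta=1+4\epsilon+4\sqrt{\epsilon^2+\epsilon/2},
\end{equation}
and, for $u\geq\theta$, the values
\begin{align}
\gamma_{n(a)}&=\frac{2\beta(1+2\epsilon)}{u-4\epsilon-1+\sqrt{u^2-8\epsilon u-2u+1}},\label{ga}\\
\gamma_{n(b)}&=\frac{2\beta(1+2\epsilon)}{u-4\epsilon-1-\sqrt{u^2-8\epsilon u-2u+1}}.\label{gb}
\end{align}
The main result is \cite[Theorem~1]{luo}, with its hypothesis of a small initial value made explicit.

\medskip
\textbf{\textit{Theorem 1}}: Let $\epsilon>0$ and $\gamma_n^0>0$ in \eqref{iter}.
\begin{enumerate}
\item[(i)] If $u<\theta$, then $\gamma_n^t\to+\infty$.
\item[(ii)] If $u>\theta$, then $0<\gamma_{n(a)}<\gamma_{n(b)}$, and $\gamma_{n(a)}$ is a stable fixed point. Whenever $\gamma_n^0<\gamma_{n(b)}$, the iterates converge to $\gamma_{n(a)}$ at a geometric rate.
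\end{enumerate}
\begin{proof}
Given in Appendix B.
\end{proof}

The cases outside Theorem 1 are covered by the next statement. Its classification of the fixed points as unstable or neutral appears in \cite[App.~C]{luo}.

\medskip
\textbf{\textit{Proposition 2}}: Let $\epsilon>0$ and $u\geq\theta$. Then $\gamma_{n(b)}$ is a fixed point of \eqref{iter}, and $\gamma_n^t\to+\infty$ whenever $\gamma_n^0>\gamma_{n(b)}$. If $u>\theta$, this fixed point is unstable. If $u=\theta$, it is neutral, equals $\gamma_{n(a)}$, and is the limit of $\gamma_n^t$ whenever $0<\gamma_n^0\leq\gamma_{n(b)}$.
\begin{proof}
Given in Appendix C.
\end{proof}

Three remarks are in order.
\begin{enumerate}
\item[1.] The proof in \cite{luo} covers initial values up to $\gamma_{n(a)}$. Theorem 1 covers the larger interval $(0,\gamma_{n(b)})$, and Proposition 2 shows that this interval is exact. It could also be found by the monotonicity approach of \cite{yee}, \cite{moderl}.

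\item[2.] The initial values that lead to $\gamma_{n(a)}$ for \emph{every} $u>\theta$ are precisely those with
\begin{equation}
0<\gamma_n^0\leq\beta\sqrt{1+1/(2\epsilon)}.
\end{equation}
Indeed, $\gamma_{n(b)}$ exceeds the right-hand side by Appendix B, and tends to it as $u\downarrow\theta$ by \eqref{gb}. Thus ``small'' can be specified without knowing the measurement.

\item[3.] As an example, take $\beta=1$, $\epsilon=1/2$ and $u=6$. Then $\gamma_{n(a)}=1$, $\gamma_{n(b)}=2$, and the identity behind part (ii) reads
\begin{equation}
g_\epsilon(\gamma)-1=\Big(1-\frac{2-\gamma}{7+\gamma}\Big)(\gamma-1).
\end{equation}
The first factor on the right lies in $(0,1)$ for $0<\gamma<2$, and exceeds one for $\gamma>2$.
\end{enumerate}

\section{Conclusion}

For SBL with an identity measurement matrix, the threshold theorem of \cite{luo} follows from writing the numerator of the increment as a completed square and as a product. This also yields a geometric error bound and the exact set of initial values attracted to the stable fixed point. Like the original theorem, these results assume a known noise precision, a fixed shape and a zero rate. They do not cover general measurement matrices or the adaptive shape rule of \cite{luo}.

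\appendices

\section{Proof of Proposition 1}

Here $P(z)=1+(1-u)z$. If $u\leq1$, then \eqref{step} gives $z_{t+1}\geq z_t+1/(2+z_t)$. Hence $(2+z_{t+1})^2\geq(2+z_t)^2+2$, and $z_t\to+\infty$.

If $u>1$, put $a=1/(u-1)$. Then \eqref{step} becomes
\begin{equation}
z_{t+1}-a=\Big(1-\frac{u-1}{1+u+z_t}\Big)(z_t-a).
\end{equation}
The first factor on the right lies in $(0,1)$, so all iterates stay between $z_0$ and $a$. This factor is then at most its value at $\max\{z_0,a\}$, which gives $z_t\to a$. It is also the difference quotient of the map at $a$, so $g_0'(\beta a)=1-(u-1)/(1+u+a)\in(0,1)$. \hfill$\square$

\section{Proof of Theorem 1}

Put $c=\sqrt{1+1/(2\epsilon)}$. Since $2\epsilon c^2=1+2\epsilon$ and $\theta=1+4\epsilon+4\epsilon c$, we can write \eqref{P} as
\begin{equation}
P(z)=2\epsilon(z-c)^2+(\theta-u)z.
\label{square}
\end{equation}

(i) Let $u<\theta$. By \eqref{step} and \eqref{square}, every increment is positive, so $z_t\geq z_0$. Dropping the square,
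\begin{equation}
z_{t+1}-z_t\geq\frac{(\theta-u)z_t}{1+u+z_t}\geq\frac{(\theta-u)z_0}{1+u+z_0}>0.
\end{equation}
The last bound does not depend on $t$, so $z_t\to+\infty$.

(ii) Let $u>\theta$. By \eqref{square}, $P(c)<0<P(0)$, so $P(z)=2\epsilon(z-a)(z-b)$ with $0<a<c<b$. The quadratic formula gives $\beta a=\gamma_{n(a)}$ and $\beta b=\gamma_{n(b)}$. Substituting the factorization into \eqref{step},
\begin{equation}
z_{t+1}-a=\big(1-w(z_t)\big)(z_t-a),\quad
w(z)=\frac{2\epsilon(b-z)}{1+u+z}.
\label{avg}
\end{equation}
By \eqref{P}, $2\epsilon b<2\epsilon(a+b)=u-1-4\epsilon<1+u$. Therefore
\begin{equation}
0<w(z)<1\qquad\text{for } 0<z<b.
\label{weight}
\end{equation}

Suppose $z_0<b$, and put $r=\max\{z_0,a\}<b$. By \eqref{avg} and \eqref{weight}, each $z_{t+1}$ is a weighted average of $z_t$ and $a$, so $z_t\leq r$ for all $t$ by induction. On $(0,b)$ the numerator of $w$ decreases and its denominator increases, so $w(z_t)\geq w(r)>0$ and
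\begin{equation}
|z_t-a|\leq\big(1-w(r)\big)^t\,|z_0-a|\longrightarrow0.
\end{equation}
Finally, \eqref{avg} says that $\beta a$ is fixed and that the difference quotient of $g_\epsilon$ between $\beta a$ and $\beta z$ is $1-w(z)$. Hence $g_\epsilon'(\gamma_{n(a)})=1-w(a)$, which lies in $(0,1)$ by \eqref{weight}. \hfill$\square$

\section{Proof of Proposition 2}

We keep the notation of Appendix B. If $u=\theta$, then $P(z)=2\epsilon(z-c)^2$, and \eqref{avg} and \eqref{weight} hold with $a=b=c$. For any $u\geq\theta$, exchanging $a$ and $b$ in \eqref{avg} shows that $\beta b=\gamma_{n(b)}$ is fixed and that
\begin{equation}
g_\epsilon'(\gamma_{n(b)})=1+\frac{2\epsilon(b-a)}{1+u+b}.
\end{equation}
This exceeds one if $u>\theta$ and equals one if $u=\theta$.

Let $z_0>b$. Since $w(z)=2\epsilon(1+u+b)/(1+u+z)-2\epsilon$ decreases for $z>0$, we have $w(z)\leq w(z_0)<0$ for $z\geq z_0$. Induction in \eqref{avg} gives $z_t\geq z_0$ and
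\begin{equation}
z_t-a\geq\big(1-w(z_0)\big)^t(z_0-a)\longrightarrow+\infty.
\end{equation}

It remains to treat $u=\theta$ and $z_0<c$. By \eqref{avg} and \eqref{weight}, $e_t=c-z_t$ stays positive. Using $1/(1-w)\geq1+w$ for $0<w<1$, we obtain
\begin{equation}
\frac{1}{e_{t+1}}\geq\frac{1+w(z_t)}{e_t}\geq\frac{1}{e_t}+\frac{2\epsilon}{1+u+c},
\end{equation}
so $e_t\to0$. \hfill$\square$

\end{document}
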